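# The Exact Convergence Threshold of Distributed SP-ADMM for Joint Sensor and Target Localization in WSNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled proximal ADMM (SP-ADMM) estimates the positions of sensors and passive targets from ranges. It has a penalty $c$ and a proximal parameter $\rho$, and it converges when $\rho$ is large enough. We ask how large $\rho$ must be, and whether the targets change the answer. Let $d_{\max}$ be the largest weighted range. For every network and all sufficiently small $c$, the exact threshold for convergence on all data and from all initial states is $c\rho=\Lambda d_{\max}^2$, where $\Lambda$ is an explicit electrical constant of the network. Without targets, $\Lambda=1$ and the formula holds for all $c\le2$, whatever the size of the network. With targets, $\Lambda$ can grow like the reciprocal of the algebraic connectivity. Explicit two-sided bounds hold for every $c$. On a ring of $N$ sensors with an arbitrarily small range bias, the algorithm can fail from almost every initial state for $\rho$ of order $N^2$, although the only KKT point gives the true target position.

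## 1 Introduction

Wireless sensor networks (WSNs) often have to locate both their own nodes and passive targets. A target can neither compute nor communicate. In a distributed method, the sensors therefore keep copies of its position and must bring these copies into agreement.

Zhang, Wang, Yin and Shen [1] introduced SP-ADMM for networks without targets. Zhu, Shen, Liu and Varshney [2] extended it to joint cooperative and non-cooperative localization (JCNL). Adapting the potential function of [1], they stated a sufficient lower bound on $\rho$ that grows linearly in the number $N$ of sensors on graphs of bounded degree. Their revised version [3] proves convergence under a different bound, defined through a network-wide Lyapunov equation. These results do not show whether $\rho$ really has to grow with the network, or why.

Tight parameter ranges are known for classical nonconvex ADMM with a smooth block [4]. Decentralized methods can diverge when gradients are not Lipschitz [5], and persistent oscillations of ADMM have been observed in noisy registration problems [6]. These works do not cover the ball-constrained direction variables of SP-ADMM.

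In this article we determine the threshold. We use the form of Lyapunov function introduced in [3], but choose it by a frequency criterion in the manner of Popov [7]; see [8] for related control-theoretic analyses of algorithms. The new steps are a sharp frequency inequality and a matching construction of non-convergent runs. Table 1 compares the results.

The main contributions are the following.

- For every network, the threshold is exactly $c\rho=\Lambda d_{\max}^2$ when $c$ is small. The range of $c$ is explicit when there are no targets and when two targets are visible to all sensors.
- For every $c$, we give an explicit sufficient condition. It can be stated using only the maximum degree and the algebraic connectivity, with no dependence on the number of targets.
- A well-posed instance on a ring needs $\rho$ of order $N^2$. This contradicts the convergence theorems of [2] as stated. It is consistent with [3].

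**Table 1.** Conditions on $\rho/d_{\max}^2$.

| Aspect | [2] | [3] | This paper |
|---|---|---|---|
| Sufficient bound | Order $N$ for bounded degree | Implicit | Explicit, (9) |
| Necessary bound | – | – | $\Lambda/c$ |
| No targets, $c\le2$ | Order $N$ for bounded degree | Implicit | Exactly $1/c$ |
| Ring, one target | Order $N$ (insufficient) | Implicit | Exact, of order $N^2$ |

## Synopsis

Section 2 sets up the problem, and Section 3 writes the algorithm as a feedback system. Section 4 determines the threshold. Section 5 treats the ring and the path, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Notation

For a matrix $X$, we write $|X|$ for its entrywise absolute value, $X^+$ for its pseudoinverse, and $X[\mathcal O]$ for its principal submatrix on an index set $\mathcal O$. A star denotes the conjugate transpose, and $\|v\|_P^2=v^*Pv$. Matrices act separately on each spatial coordinate, so factors $\otimes I_n$ are omitted. The unit ball of $\mathbb R^n$ is $\mathcal B$, and $N_{\mathcal W}$ denotes the normal cone of a convex set $\mathcal W$. Throughout, $n\ge2$.

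### 2.2 Problem Statement

A *network* consists of a connected graph on sensors $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, a nonempty set of anchors, and nonempty sets $\mathcal O_k\subseteq\mathcal N$ of observers of the targets $k=1,\dots,M$. Let $\mathcal N_i$ be the neighborhood of sensor $i$ and $N_{\max}$ the maximum degree. Let $L$ be the graph Laplacian and $\mu$ its smallest positive eigenvalue.

The *data* are the anchor positions and positive ranges $d_{i,j}=d_{j,i}$ and $r_{i,k}$. With the anchors held fixed, JCNL minimizes

$$
\frac12\sum_{i}\sum_{j\in\mathcal N_i}\big(\|x_i-x_j\|-d_{i,j}\big)^2+\frac\gamma2\sum_k\sum_{i\in\mathcal O_k}\big(\|x_i-y_k\|-r_{i,k}\big)^2. \tag{1}
$$

The weight is $\gamma=1$ in [2] and $\gamma=2$ in [3]. We allow any fixed $\gamma>0$. The case $M=0$ is that of [1].

### 2.3 Problem Reformulation

Each sensor $i$ holds a copy $y_{i,k}$ of every target position. Each ordered pair $(i,j)$ of neighbors has a copy $p_{i,j}$ of $x_j$ and copies $q_{i,j,k}$ of the targets. In the notation of [2, 3], these are the common values $p^+_{i,j}=p^-_{j,i}$ and $q^+_{i,j,k}=q^-_{j,i,k}$ enforced by the closed-form updates; see [3, (14)].

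Define a measurement map $h$ and a consistency map $A$ by their rows:

$$
\begin{aligned}
h:&\quad x_i-p_{i,j},\qquad \sqrt\gamma\,(x_i-y_{i,k})\quad(i\in\mathcal O_k),\\
A:&\quad x_j-p_{i,j},\qquad y_{i,k}-q_{i,j,k},\qquad y_{j,k}-q_{i,j,k}.
\end{aligned}
$$

Let $z$ collect all variables other than the anchor positions, measured from a fixed consistent configuration. Then $h(z)=Hz+h^\circ$, and consistency reads $Az=0$. Put

$$
D=\operatorname{Diag}(d_{i,j},\sqrt\gamma\,r_{i,k}),\qquad d_{\max}=\|D\|.
$$

Let $\mathcal W$ be a product of balls $\mathcal B$, one for each row of $H$. The reformulation of (1) used in [1–3] is

$$
\min_{Az=0,\ w\in\mathcal W}\ \tfrac12\|h(z)\|^2-w^TDh(z). \tag{2}
$$

## 3 The SP-ADMM-JCNL Algorithm as a Feedback System

The proximal matrix of [1–3] is $P=|H|^T|H|+c|A|^T|A|$. Writing $h^t=h(z^t)$, one iteration is

$$
\begin{aligned}
&P(z^{t+1}-z^t)+H^T(h^{t+1}-Dw^t)+A^T\lambda^{t+1}=0,\\
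&\lambda^{t+1}=\lambda^t+cAz^{t+1},
\end{aligned}\tag{3}
$$

$$
w^{t+1}=\operatorname{proj}_{\mathcal W}\big(w^t+\rho^{-1}Dh^{t+1}\big). \tag{4}
$$

The update is explicit because $P+H^TH+cA^TA$ is twice the diagonal part of $H^TH+cA^TA$. Its fixed points are the KKT points of (2). The component of $\lambda$ in $\ker A^T$ is constant and affects nothing, so we always take $\lambda\in\operatorname{range}A$.

With $\xi=(z,\lambda)$, equations (3) form a linear system $\xi^{t+1}=F\xi^t+BDw^t+b$, and (4) closes the loop. For complex $s$ and $g$, the vector $(z,\lambda)=(I-(1-s)F)^{-1}Bg$ solves

$$
sPz+H^T(Hz-g)+A^T\lambda=0,\qquad s\lambda=cAz. \tag{5}
$$

Define the transfer matrix by $\Gamma(s)g=Hz$.

To describe $\Gamma$ near $s=0$, write a vector $f$ indexed by the rows of $H$ as $((f_{i,j}),f^1,\dots,f^M)$, where $f^k\in\mathbb R^N$ is supported on $\mathcal O_k$. Call $f$ a *circulation* if $\mathbf 1^Tf^k=0$ for every $k$ and

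$$
\sum_{j\in\mathcal N_i}(f_{i,j}-f_{j,i})+\sqrt\gamma\sum_kf^k_i=0\quad\text{for every non-anchor } i.
$$

On the space $\mathcal C$ of circulations, define

$$
R(f)=\sum_{i}\sum_{j\in\mathcal N_i}f_{i,j}^2+\gamma\sum_k(f^k)^TL^+f^k,\qquad \Lambda=\max_{f\in\mathcal C,\ \|f\|=1}R(f). \tag{6}
$$

The term $(f^k)^TL^+f^k$ is the electrical energy needed to route $f^k$ between the observers of target $k$ over the communication graph.

**Lemma 1.** *The matrix $F$ is invertible and has spectral radius less than one. The matrix $\Gamma(s)$ is symmetric, and $\Gamma(0)$ is the orthogonal projector onto $\mathcal C^\perp=H\ker A$. For $f\in\mathcal C$, we have $\|(A^T)^+H^Tf\|^2=R(f)$.*

*Proof.* See Appendix A.1. The bound on the spectral radius is also proved in [3]. ∎

## 4 Convergence Analysis

**Definition 1 (Threshold).** For a given network and $c>0$, let $\kappa^*(c)$ be the infimum of all $\kappa>0$ with the following property: for all data, all $\rho>\kappa d_{\max}^2$ and all initial states $(z^0,w^0,\lambda^0)$, the iteration (3)–(4) converges.

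The upper bounds come from estimates on the multiplier. Call $(\alpha,\beta)$ *admissible* if, for all complex $f$, $v$ and $\lambda\in\operatorname{range}A$,

$$
A^T\lambda=H^Tf-Pv\quad\Longrightarrow\quad\|\lambda\|\le\sqrt\alpha\,\|f\|+\sqrt\beta\,\|v\|_P. \tag{7}
$$

For $M\ge1$ put

$$
\bar\Lambda=\max\Big\{1,\ \gamma\max_k\big\|L^+[\mathcal O_k]\big\|\Big\},\qquad\Theta=\frac{8N_{\max}}\mu.
$$

For $M=0$ put $\bar\Lambda=1$ and $\Theta=0$. Taking $f_{i,j}=f_{j,i}$ on a single link gives a circulation, so

$$
1\le\Lambda\le\bar\Lambda\le\max\{1,\gamma/\mu\}.
$$

**Lemma 2.** *(a) The pair $(\bar\Lambda,\ \bar\Lambda+c+c\Theta)$ is admissible for every $c>0$.*

*(b) There is $\beta_0>0$, depending only on the network and $\gamma$, such that $(\Lambda,\beta_0)$ is admissible for every $c\le1$.*

*Proof.* See Appendix A.2. ∎

The next lemma is the central estimate. The constant $\beta$ enters only through a side condition, so nothing is lost in the leading constant $\alpha/c$.

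**Lemma 3.** *Let $(\alpha,\beta)$ be admissible, and let $\kappa>0$ satisfy $c\kappa\ge\alpha$ and $c(\kappa+\frac12)(\kappa+1)\ge\beta$. Then, for all $g$ and all $\zeta\ne1$ with $|\zeta|=1$,*

$$
\operatorname{Re}\frac{g^*\Gamma(1-\zeta^{-1})g}{\zeta-1}\le\kappa\|g\|^2. \tag{8}
$$

*Proof.* See Appendix A.3. ∎

**Lemma 4.** *If (8) holds and $\rho>\kappa d_{\max}^2$, then every run of (3)–(4) has finite length and converges to a KKT point of (2).*

*Proof.* See Appendix A.4. ∎

The lower bound comes from runs that rotate forever.

**Lemma 5.** *Fix any network and any $c>0$. Place the anchors at the origin, take $D=I$, and identify a plane in $\mathbb R^n$ with $\mathbb C$. For each small $\omega>0$ there are $\rho=\Lambda/c+O(\omega)$ and a run with $w^t=e^{\mathrm i\omega t}w^0$ and $w^0\ne0$.*

*Proof.* See Appendix A.5. ∎

Together, these lemmas give the main result.

**Theorem 1 (Exact Threshold).** *For every network and every $c>0$,*

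$$
\frac\Lambda c\ \le\ \kappa^*(c)\ \le\ \max\Big\{\frac{\bar\Lambda}c,\ \sqrt\Theta,\ \frac12\Big\}. \tag{9}
$$

*Moreover:*

1. *For every network there is $c_0>0$ such that $\kappa^*(c)=\Lambda/c$ for all $c\le c_0$.*
2. *If $M=0$, then $\kappa^*(c)=1/c$ for all $c\le2$.*
3. *Suppose that two targets are observed by all sensors, or that one is and all sensors are anchors. Then $\kappa^*(c)=\max\{1,\gamma/\mu\}/c$ for all $c\le\gamma/\sqrt{8N_{\max}\mu}$.*

*Proof.* The lower bound is Lemma 5. If $c\kappa\ge\bar\Lambda$, then

$$
c(\kappa+\tfrac12)(\kappa+1)\ge\bar\Lambda+c(\kappa^2+\tfrac\kappa2+\tfrac12).
$$

Lemmas 2(a), 3 and 4 therefore apply once $\kappa^2+\kappa/2\ge\Theta+1/2$. For $M=0$ this holds when $\kappa\ge1/2$. For $M\ge1$ it holds when $\kappa\ge\sqrt\Theta$, because $\mu\le2N_{\max}$ gives $\sqrt\Theta\ge2$. This proves (9) and item 2.

For item 1, use Lemma 2(b) with $\kappa=\Lambda/c$ and $c_0=\min\{1,\Lambda^2/\beta_0\}$.

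For item 3, let $f^1$ be an eigenvector of $L$ for $\mu$, and in the two-target case put $f^2=-f^1$. With all other entries zero, this is a circulation. Hence $\Lambda=\bar\Lambda=\max\{1,\gamma/\mu\}$, and the two sides of (9) agree in the stated range. ∎

**Remark 1.** Lemma 2(a) is proved one target at a time. Suppose that target $k$ is copied only on a connected subgraph that contains $\mathcal O_k$ and has at least two sensors. The same proof gives convergence for

$$
\rho>d_{\max}^2\max\Big\{\frac1c,\ \frac{\gamma}{c\mu'},\ \sqrt{8N_{\max}/\mu'}\Big\},
$$

where $\mu'$ is the least algebraic connectivity of these subgraphs. For bounded degrees and subgraphs of bounded size, this condition does not depend on $N$.

## 5 Analytical Examples

### 5.1 A Ring Around One Target

Lemma 5 uses coincident anchors and a nonzero initial multiplier, whereas [1–3] start from $\lambda^0=0$. The next example shows that the failure does not depend on these features.

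In $\mathbb R^2=\mathbb C$, place anchors at $a_j=e^{2\pi\mathrm ij/N}$ and join them in a cycle, with exact inter-sensor ranges. One target lies at the origin, and every sensor reports the range $r>1$. Let $u_j$ be the block of $w$ for the target range of sensor $j$.

Here $\mu=4\sin^2(\pi/N)$. For fixed $c$ and large $N$, Theorem 1 gives the threshold

$$
\rho^*=\kappa^*(c)\,d_{\max}^2=\frac{\gamma^2r^2}{4c\sin^2(\pi/N)}.
$$

**Theorem 2 (Failure on a Ring).** *Fix $c>0$, $r>1$ and a compact interval $\mathcal I\subset(0,1-1/r)$. Let $\rho=\theta\rho^*$ with $\theta\in\mathcal I$. For all sufficiently large $N$, the following hold.*

*(a) Start with $\lambda^0=0$, all target copies at the origin, and $u_j^0=a_ju^0$, where $|u^0|\le1$ and $u^0\notin\mathbb R$. Then $w^{t+1}-w^t\not\to0$.*

*(b) Suppose that $r\le1.1$ and that $4$ divides $N$. Then (2) has exactly one KKT point, and its target estimate is the true position. Nevertheless, for almost every $\theta\in\mathcal I$, the run from almost every $(z^0,w^0,\lambda^0)$ fails to converge.*

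*Proof.* See Appendix A.6. ∎

For large $r$, part (a) allows $\theta$ arbitrarily close to one. The constant in $\rho^*$ is therefore asymptotically sharp even with distinct anchors and $\lambda^0=0$. Part (b) applies to an arbitrarily small bias $r-1$.

**Remark 2.** On this ring, the three parameter conditions that follow Lemma 1 of [2] hold with $\kappa_1=36(1+1/c)$, $\kappa_2=2N\kappa_1$ and any

$$
\rho\ge144(1+1/c)(2N+1)d_{\max}^2.
$$

The values of $\rho$ in Theorem 2 satisfy this for large $N$. Thus part (a) contradicts Theorems 1–3 of [2]. One invalid step there is (B.32), which bounds a rank-one quadratic form from below by its nonzero eigenvalue. The proof in [3] does not use that step.

### 5.2 A Path with One Observer

Increasing $c$ does not remove the dependence on the network.

**Proposition 1.** *Consider a path of $N$ sensors whose first sensor is an anchor and is the only observer of the only target. Then $\Lambda=1$, but for each fixed $c>0$ we have $\kappa^*(c)\ge2N/\pi$ for all large $N$.*

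*Proof.* See Appendix A.7. ∎

On this path $\sqrt\Theta\sim4N/\pi$. So the second term in (9) has the correct order, and $c_0$ in Theorem 1 must depend on the network.

## 6 Conclusion

For small $c$, SP-ADMM has the exact convergence threshold $c\rho=\Lambda d_{\max}^2$ on every network. In cooperative localization the threshold does not depend on the network. Passive targets can make it grow quadratically in $N$, because their copies are reconciled over the whole communication graph.

Two questions remain open. For large $c$ we have only the bounds (9). We also do not know whether restricting to $\lambda^0=0$ lowers the threshold on some networks.

## A.1 Proof of Lemma 1

Each row of $H$ or $A$ is a multiple of a difference of two variables, with anchors counted as zero. These rows connect every variable to an anchor. Hence $\ker H\cap\ker A=\{0\}$ and $P\succ0$. In particular (3) can be solved backwards, so $F$ is invertible.

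For a solution of (5), put $f=g-Hz$, $E_P=\|z\|_P^2$ and $E_\lambda=\|\lambda\|^2/c$. Multiplying the first equation by $z^*$, using the second and conjugating gives

$$
f^*Hz=\bar sE_P+sE_\lambda,\qquad g^*Hz=\|Hz\|^2+\bar sE_P+sE_\lambda. \tag{10}
$$

An eigenvector of $F$ with eigenvalue $\zeta$, $|\zeta|\ge1$, solves (5) with $g=0$ and $s=1-1/\zeta$. If $s\ne0$, then $\operatorname{Re}s>0$, and (10) forces $z=0$ and $\lambda=0$. If $s=0$, then $Hz=0$ and $Az=0$. So $z=0$ and $A^T\lambda=0$, whence $\lambda=0$. No such eigenvector exists.

For $s\ne0$, we have $\Gamma(s)=H(sP+H^TH+cA^TA/s)^{-1}H^T$, which is symmetric. At $s=0$, (5) says that $Hz\in H\ker A$ and $g-Hz\perp H\ker A$. For $z\in\ker A$,

$$
f^THz=\sum f_{i,j}(x_i-x_j)+\sqrt\gamma\sum f_i^k(x_i-y_k),
$$

so $(H\ker A)^\perp=\mathcal C$.

Finally, for $f\in\mathcal C$,

$$
\|(A^T)^+H^Tf\|^2=\max_z\big\{2f^THz-\|Az\|^2\big\}.
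$$

Subtracting an element of $\ker A$, we may take all $x_i=0$. Maximizing over $p_{i,j}$ gives $f_{i,j}^2$. The optimal $q_{i,j,k}$ is the midpoint of $y_{i,k}$ and $y_{j,k}$. For target $k$ this leaves

$$
\max_{y\in\mathbb R^N}\{-2\sqrt\gamma\,(f^k)^Ty-y^TLy\}=\gamma(f^k)^TL^+f^k.\qquad∎
$$

## A.2 Proof of Lemma 2

**(a)** Form one block of variables for each $p_{i,j}$, and one for each target, consisting of all its copies. Every row of $H$ and $A$ involves exactly one block. For a block $b$, let $\lambda_b$, $f_b$ and $\|v\|_{P,b}$ be the parts of $\lambda$, $f$ and $\|v\|_P$ that come from its rows.

Write $\lambda_b=A\psi$ with $\psi$ supported on the block. Then

$$
\|\lambda_b\|^2=\psi^*(H^Tf-Pv)\le\|H\psi\|\,\|f_b\|+\|\psi\|_P\|v\|_{P,b}.
$$

By Minkowski's inequality over the blocks, it suffices to choose $\psi$ so that

$$
\|H\psi\|^2\le\bar\Lambda\|A\psi\|^2,\qquad\|\psi\|_P^2\le(\bar\Lambda+c+c\Theta)\|A\psi\|^2. \tag{11}
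$$

For a block $p_{i,j}$, the two ratios are $1$ and $1+c$.

For target $k$, let $y\in\mathbb C^N$ be the values of $\psi$ at the copies $y_{i,k}$. Adding a constant on the block, assume $\mathbf 1^Ty=0$. Put $X=y^*Ly$. Then

$$
\|y\|^2\le X/\mu,\qquad \|H\psi\|^2=\gamma\sum_{i\in\mathcal O_k}|y_i|^2\le\bar\Lambda X.
$$

For each ordered pair of neighbors write $y_i=m+\delta$ and $y_j=m-\delta$, and let $m+\eta$ be the value of $\psi$ at $q_{i,j,k}$. Summing over ordered pairs, $X=2\sum|\delta|^2$. With $Y=2\sum|\eta|^2$,

$$
\|A\psi\|^2=X+Y,\qquad\big\||A|\psi\big\|^2=2\sum\big(|2m+\eta|^2+|\delta|^2\big).
$$

Moreover,

$$
2\sum(4|m|^2+|\delta|^2)\le4\sum(|y_i|^2+|y_j|^2)\le8N_{\max}\|y\|^2\le\Theta X.
$$

Hence $\||A|\psi\|^2\le(\sqrt{\Theta X}+\sqrt Y)^2\le(1+\Theta)(X+Y)$. Since $\||H|\psi\|=\|H\psi\|$, (11) follows.

**(b)** Write $f=f_0+H\psi$ with $f_0\in\mathcal C$ and $\psi\in\ker A$. The equation in (7) gives $\|H\psi\|^2=\psi^*Pv$. As $H$ is injective on $\ker A$, we get $\|H\psi\|\le C\|Pv\|$. By Lemma 1,

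$$
\|\lambda\|=\big\|(A^T)^+(H^Tf_0+H^TH\psi-Pv)\big\|\le\sqrt\Lambda\,\|f\|+C'\|Pv\|,
$$

where $C$ and $C'$ do not depend on $c$. Finally, $\|Pv\|\le\|P\|^{1/2}\|v\|_P$, and $\|P\|$ is bounded for $c\le1$. ∎

## A.3 Proof of Lemma 3

Let $s=1-\zeta^{-1}$, and use the notation of (10). We have

$$
\zeta-1=-\bar s,\qquad\operatorname{Re}s=\tfrac12|s|^2,\qquad-\operatorname{Re}(s/\bar s)=1-\tfrac12|s|^2.
$$

By (10), the left side of (8) equals $(1-\frac12|s|^2)E_\lambda-E_P-\frac12\|Hz\|^2$, and

$$
\|g\|^2=\|f\|^2+\|Hz\|^2+|s|^2(E_P+E_\lambda).
$$

Suppose that (8) fails, and put $E=E_\lambda-E_P$. Then

$$
E>\kappa\|f\|^2+(\kappa+\tfrac12)\big(\|Hz\|^2+|s|^2E_\lambda\big). \tag{12}
$$

In particular, $E>\kappa\|f\|^2\ge0$.

By (10), $\operatorname{Re}(\bar sf^*Hz)\ge|s|^2E$. Expanding $\|Hz-\kappa sf\|^2\ge0$ therefore gives

$$
\|Hz\|^2\ge\kappa|s|^2\big(2E-\kappa\|f\|^2\big)\ge\kappa|s|^2E.
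$$

Insert this and $E_\lambda\ge E$ into (12). With $\sigma=(\kappa+\frac12)(\kappa+1)|s|^2$, we obtain $\kappa\|f\|^2<(1-\sigma)E$. In particular, $\sigma<1$.

Now apply (7) with $v=sz$, and then the Cauchy–Schwarz inequality:

$$
\sqrt{E_\lambda}\le\sqrt\kappa\,\|f\|+\sqrt{\sigma E_P}<\sqrt{(1-\sigma)E}+\sqrt{\sigma E_P}\le\sqrt{E+E_P}=\sqrt{E_\lambda}.
$$

This is a contradiction. ∎

## A.4 Proof of Lemma 4

The reduced objective and the final Kurdyka–Łojasiewicz (KL) step follow [3]. The choice of the quadratic term is different.

Let $\bar\xi(w)$ be the fixed point of (3) for constant $w$, with linear part $\Xi=(I-F)^{-1}BD$. Its $z$-component attains

$$
\phi(w)=\min_{Az=0}\{\tfrac12\|h(z)\|^2-w^TDh(z)\}.
$$

The function $\phi$ is quadratic, with Hessian $-D\Gamma(0)D$. Put $e^t=\xi^{t+1}-\bar\xi(w^t)$, $\delta^t=w^{t+1}-w^t$ and $C=[DH\ \ 0]$. Then

$$
e^{t+1}=F(e^t-\Xi\delta^t),\qquad Dh^{t+1}=-\nabla\phi(w^t)+Ce^t.
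$$

The projection (4) gives $\rho\|\delta^t\|^2\le\langle\delta^t,Dh^{t+1}\rangle$. Hence $\phi(w^{t+1})-\phi(w^t)\le S(e^t,\delta^t)$, where

$$
S(e,\delta)=-\rho\|\delta\|^2+\operatorname{Re}\delta^*Ce-\tfrac12\delta^*D\Gamma(0)D\delta.
$$

We use the strict discrete-time Kalman–Yakubovich–Popov lemma [9, Theorem 2], which needs no controllability. Suppose that $F$ has no eigenvalue on the unit circle, and that $S(e,\delta)<0$ whenever $\delta\ne0$, $|\zeta|=1$ and $\zeta e=F(e-\Xi\delta)$. The lemma then provides a real symmetric $Q$ and $\epsilon>0$ such that, for all real $e,\delta$ and $e'=F(e-\Xi\delta)$,

$$
e'^TQe'-e^TQe+S(e,\delta)\le-\epsilon(\|e\|^2+\|\delta\|^2). \tag{13}
$$

To check the hypothesis, let $\zeta\ne1$, $s=1-\zeta^{-1}$ and $g=D\delta$. Then

$$
Ce=\frac{D(\Gamma(s)-\Gamma(0))g}{\zeta-1}.
$$

Since $\operatorname{Re}\frac1{\zeta-1}=-\frac12$, the terms with $\Gamma(0)$ cancel, and (8) gives

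$$
S(e,\delta)=\operatorname{Re}\frac{g^*\Gamma(s)g}{\zeta-1}-\rho\|\delta\|^2\le-(\rho-\kappa d_{\max}^2)\|\delta\|^2.
$$

The bound extends to $\zeta=1$ by continuity, so (13) holds. Taking $\delta=0$ in (13) and using the stability of $F$ shows that $Q\succ0$.

Let $\Psi(e,w)=e^TQe+\phi(w)$ for $w\in\mathcal W$, and $\Psi=+\infty$ otherwise. Write $\Psi^t=\Psi(e^t,w^t)$ and $\eta_t^2=\|e^t\|^2+\|\delta^t\|^2$. We have shown that $\Psi^t-\Psi^{t+1}\ge\epsilon\eta_t^2$. So the run is bounded, and $\Psi^t$ decreases to a limit $\Psi^\infty$. Since $Dh^{t+1}-\rho\delta^t\in N_{\mathcal W}(w^{t+1})$, we also have

$$
\operatorname{dist}\big(0,\partial\Psi(e^{t+1},w^{t+1})\big)\le C_1\eta_t.
$$

If $\Psi^t=\Psi^\infty$ for some $t$, the run is eventually constant. Otherwise, note that $\Psi$ is semi-algebraic and equals $\Psi^\infty$ on the compact cluster set. The uniform KL inequality [10, Lemma 6] gives a concave increasing $\varphi\ge0$ with $C_1\eta_{t-1}\varphi'(\Psi^t-\Psi^\infty)\ge1$ for large $t$. Concavity and the arithmetic–geometric mean inequality yield

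$$
2\eta_t\le\eta_{t-1}+\frac{C_1}\epsilon\big[\varphi(\Psi^t-\Psi^\infty)-\varphi(\Psi^{t+1}-\Psi^\infty)\big].
$$

Thus $\sum\eta_t<\infty$. The run has finite length, and its limit is a fixed point. ∎

## A.5 Proof of Lemma 5

Take $h^\circ=0$. Put $\zeta=e^{\mathrm i\omega}$, $s=1-\zeta^{-1}$ and

$$
K=(1-s)\Gamma(s)-\rho sI.
$$

If $(z,\lambda)$ solves (5) with $g=w$, then $w^t=\zeta^tw$ and $\xi^{t+1}=\zeta^t(z,\lambda)$ satisfy (3). They satisfy (4) exactly when

$$
w\in\mathcal W,\qquad Kw\in N_{\mathcal W}(w). \tag{14}
$$

We find a nonzero solution of (14).

**Step 1: expansion of $K^{-1}$.** Write $\Gamma(s)=\Gamma_0+s\Gamma_1+s^2\Gamma_2+O(s^3)$, with real symmetric coefficients. For real $g\in\mathcal C$, the solution of (5) at $s=0$ is $z=0$, $\lambda=(A^T)^+H^Tg$. So (10) and Lemma 1 give $g^T\Gamma_1g=R(g)/c$.

The compression of $\Gamma_1$ to $\mathcal C$ therefore has largest eigenvalue $\kappa_0=\Lambda/c$. Let $V_1$ be its eigenspace, with orthogonal projector $\Pi$. Put $V_2=\mathcal C\cap V_1^\perp$ and $V_3=\mathcal C^\perp$. Superscripts below denote blocks in this decomposition.

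By (10), $\operatorname{Re}g^T\Gamma(s)g\ge0$. Since $s=\mathrm i\omega+\omega^2/2+O(\omega^3)$, this implies $\Gamma_2^{11}\preceq\frac12\kappa_0I$.

Set $\rho=\kappa_0+\omega\tau$ and $\Sigma=\operatorname{blockdiag}(\omega^{-1}I,\omega^{-1/2}I,I)$. As $\omega\to0$, uniformly for $|\tau|\le1$,

$$
\Sigma K\Sigma\to\begin{pmatrix}(\kappa_0-\mathrm i\tau)I-\Gamma_2^{11}&0&\mathrm i\Gamma_1^{13}\\0&\mathrm i(\Gamma_1^{22}-\kappa_0I)&0\\\mathrm i\Gamma_1^{31}&0&I\end{pmatrix}.
$$

The middle block is invertible. The Schur complement on $V_1$ is $Y-\mathrm i\tau I$, where

$$
Y=\kappa_0I-\Gamma_2^{11}+\Gamma_1^{13}\Gamma_1^{31}\succ0.
$$

Consequently, uniformly for $|\tau|\le1$,

$$
\omega^2K^{-1}\to C(\tau):=\Pi(Y-\mathrm i\tau I)^{-1}\Pi.
$$

**Step 2: the rows that may saturate.** Let $\mathbf 1_e$ be the coordinate vector of row $e$. Choose $e$ maximizing $C_{ee}(0)$, and let

$$
\mathcal J=\{j:\Pi\mathbf 1_j=\pm\Pi\mathbf 1_e\}.
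$$

The matrix $C(0)$ is the Gram matrix of the vectors $\Pi\mathbf 1_j$ in the inner product given by $Y^{-1}$. Hence $|C_{je}(0)|<C_{ee}(0)$ for $j\notin\mathcal J$. Fix $\tau_0\in(0,1]$ such that $|C_{je}(\tau)|<|C_{ee}(\tau)|$ for these $j$ and all $|\tau|\le\tau_0$. Diagonalizing $Y$ shows that $\operatorname{Re}C_{ee}(\tau)>0$ and that $\operatorname{Im}C_{ee}(\tau)$ has the sign of $\tau$.

Let $\Delta$ be the simplex of probability vectors supported on $\mathcal J$. For every $\sigma\in\Delta$, the matrix $C(\tau)\operatorname{Diag}(\sigma)$ has rank one. Its nonzero eigenvalue is $C_{ee}(\tau)$, which is simple and has eigenvector $C(\tau)\mathbf 1_e$.

For small $\omega$, it follows that $\omega^2K^{-1}\operatorname{Diag}(\sigma)$ has a simple eigenvalue $\nu(\tau,\sigma)$ with an eigenvector $w(\tau,\sigma)$ normalized by $w_e=1$. Both are continuous on $[-\tau_0,\tau_0]\times\Delta$ and uniformly close to their limits. In particular:

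- $\operatorname{Re}\nu>0$;
- $\operatorname{Im}\nu>0$ at $\tau=\tau_0$, and $\operatorname{Im}\nu<0$ at $\tau=-\tau_0$;
- $|w_j|<1$ for $j\notin\mathcal J$.

**Step 3: a fixed point.** By Brouwer's theorem, the map

$$
(\tau,\sigma)\mapsto\Big(\operatorname{proj}_{[-\tau_0,\tau_0]}(\tau-\operatorname{Im}\nu),\ \operatorname{proj}_\Delta(\sigma+|w|)\Big)
$$

has a fixed point. There $\tau$ is interior, so $\nu$ is real and positive. Also, $\sigma$ maximizes $\langle\sigma,|w|\rangle$ over $\Delta$, so it is supported where $|w_j|=\|w\|_\infty$.

Rescale $w$ to have $\|w\|_\infty=1$. Then $Kw=(\omega^2/\nu)\operatorname{Diag}(\sigma)w\in N_{\mathcal W}(w)$, which is (14). ∎

## A.6 Proof of Theorem 2

All sensors are anchors, so the target variables evolve independently of the others. Dividing $c$, $\rho$ and $\lambda$ by $\gamma$ in their equations, we may assume $\gamma=1$. Put $\epsilon=c\mu$ and $\chi=\cos(\pi/N)=\sqrt{1-\epsilon/(4c)}$. Estimates as $\epsilon\to0$ are uniform in $\theta\in\mathcal I$.

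**Step 1: symmetric states.** Drop the target index, and let $a'_j=e^{\mathrm i\pi/N}a_j$. Consider states with

$$
y_j=a_jy,\qquad q_{j,j+1}=q_{j+1,j}=a'_jq,\qquad u_j=a_ju,
$$

in which $A^T\lambda$ equals $a_j(m-2\chi l)$ at $y_j$ and $a'_jl$ at both $q$-variables of link $\{j,j+1\}$. We have $a_j+a_{j+1}=2\chi a'_j$ and $a'_{j-1}+a'_j=2\chi a_j$. So the iteration preserves this form and reduces to

$$
\begin{aligned}
y^+&=y+\frac{1-ru-m-y+2\chi l-4c(y-\chi q)}{2+8c},& q^+&=q-\frac{l+2c(q-\chi y)}{4c},\\
l^+&=l+2c(q^+-\chi y^+),& m^+&=m+\epsilon y^+,\\
u^+&=\operatorname{proj}_{\mathcal B}\Big(u+\frac\epsilon{\theta r}(1-y^+)\Big).
\end{aligned}\tag{15}
$$

Here a superscript $+$ denotes the next iterate. The only fixed point is $y=q=l=0$, $u=1$, $m=1-r$.

With $X=(y,q,l)$, the first three equations read

$$
X^+=F_\epsilon X+b_\epsilon(1-ru-m),
$$

with real coefficients analytic in $\epsilon$. At $\epsilon=0$ they are (3) for two variables $(y,q)$, with $H=[-1\ \ 0]$ and four rows $[1\ \ {-1}]$ in $A$. The proof of Lemma 1 applies, so there is a norm in which $\|F_\epsilon\|\le\beta<1$ for small $\epsilon$. The vector $v=(I-F_\epsilon)^{-1}b_\epsilon$ equals $(1,1,0)+O(\epsilon)$.

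**Step 2: a bound independent of $N$.** Put $Z=X+mv$ and $W=F_\epsilon Z+b_\epsilon(1-ru)$. Then

$$
y^+=W_1-mv_1,\qquad m^+=(1-\epsilon v_1)m+\epsilon W_1,\qquad Z^+=W+\epsilon y^+v.
$$

Choose $C_1$ so that $\|Z\|\le C_1$ and $|u|\le1$ imply $\|W\|\le C_1-1$. Then choose $C_2$ so that they also imply $|W_1|\le C_2/2$. For small $\epsilon$, the set $\{\|Z\|\le C_1,\ |m|\le C_2\}$ is invariant. It contains the initial state in (a).

**Step 3: an invariant cone.** Denote imaginary parts by hats. Along the run in (a), they satisfy the exact linear recursion

$$
\hat X^+=F_\epsilon\hat X-b_\epsilon(r\hat u+\hat m),\qquad\hat m^+=\hat m+\epsilon\hat y^+,\qquad\hat u^+=\alpha_t\Big(\hat u-\frac{\epsilon\hat y^+}{\theta r}\Big). \tag{16}
$$

Here $\alpha_t$ is the scaling factor of the projection, and $\alpha_t=1-O(\epsilon)$ by Step 2. For $\sigma=(\hat u,\hat m)$ it follows that

$$
\|\hat X^+\|\le\beta\|\hat X\|+C_3\|\sigma\|,\qquad\|\sigma^+-\sigma\|\le C_3\epsilon(\|\hat X\|+\|\sigma\|).
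$$

So, for small $\epsilon$, (16) maps the nonzero vectors of the cone

$$
\mathcal K=\Big\{\|\hat X\|\le\frac{2C_3}{1-\beta}\|\sigma\|\Big\}
$$

to nonzero vectors of $\mathcal K$. The initial vector is one of them.

**Step 4: instability.** Let $J_\epsilon$ be the matrix of (16) with $\alpha_t$ replaced by its value $(1+\epsilon/(\theta r))^{-1}$ at the fixed point. The matrix $J_0$ has the stable subspace $\{\sigma=0\}$. It also has a semisimple double eigenvalue $1$, with eigenspace $\{\hat X=-(r\hat u+\hat m)(1,1,0)\}$.

By first-order perturbation, the double eigenvalue becomes $1+\epsilon\nu_\pm+o(\epsilon)$, where $\nu_\pm$ are the eigenvalues of

$$
\begin{pmatrix}\dfrac{r-1}{\theta r}&\dfrac1{\theta r}\\[2mm]-r&-1\end{pmatrix}.
$$

The determinant is $1/(\theta r)>0$, and the trace is $(1-1/r)/\theta-1>0$. Hence $\operatorname{Re}\nu_\pm>0$, and both perturbed eigenvalues lie outside the unit circle for small $\epsilon$.

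Fix such an $\epsilon$, and let $\Pi_u$ be their spectral projector. Its kernel is close to $\{\sigma=0\}$ and so meets $\mathcal K$ only at zero. Thus $\|x\|\le C_4\|\Pi_ux\|$ on $\mathcal K$.

Suppose that $w^{t+1}-w^t\to0$. Since $F$ is stable, $\xi^{t+1}-\xi^t\to0$ as well. Every cluster point of the bounded run (15) is then fixed, so the run converges. Hence the matrices in (16) tend to $J_\epsilon$.

Choose a norm in which $J_\epsilon$ expands the range of $\Pi_u$. The nonzero sequence $\|\Pi_u(\hat X^t,\sigma^t)\|$ then grows geometrically for large $t$. This contradicts boundedness and proves (a).

**Step 5: uniqueness of the KKT point.** Now consider all states, not only symmetric ones. At a KKT point with target estimate $y$, we have $Ny=-r\sum_ju_j$. Here $|u_j|\le1$, and $u_j=(a_j-y)/|a_j-y|$ if $y\ne a_j$. Put $\varrho=|y|^2$. Then $\varrho\le r^2\le1.21$ and

$$
N\varrho=r\sum_j\langle y,-u_j\rangle. \tag{17}
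$$

For an antipodal pair of anchors $\pm a\ne y$, put $\delta=|y^2-a^2|\le1+\varrho$. Using $2\langle y,y-a\rangle=|y-a|^2+\varrho-1$, the pair contributes

$$
S(\delta)=\sqrt{\frac{1+\varrho+\delta}2}\,\Big(1-\frac{1-\varrho}\delta\Big)
$$

to the sum. Divide the anchors into $N/4$ squares. The two pairs in a square satisfy $\delta_1^2+\delta_2^2=2(1+\varrho^2)$, so we may assume $\delta_1\le\sqrt{1+\varrho^2}\le\delta_2$.

- If $\varrho<1$, then $S(\delta_2)\le2\varrho$ and $S(\delta_1)\le\sqrt2\,[1-(1-\varrho)(1-\varrho^2/2)]\le\frac98\sqrt2\,\varrho\le1.6\varrho$.
- If $\varrho\ge1$, the first pair contributes at most $2|y|\le2\varrho$, and $S(\delta_2)\le\sqrt{2.21}\,\varrho\le1.6\varrho$.

So (17) gives $\varrho\le0.9r\varrho\le0.99\varrho$, and $y=0$. This determines $z$, $w$ and $\lambda\in\operatorname{range}A$. The resulting state is a KKT point because $\sum_ja_j=0$.

**Step 6: almost every initial state.** We use the center-stable manifold argument of [12]. An extra step is needed because the projection is not invertible.

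Let $\mathcal S$ be the manifold of states in which every block of $w$ has unit length. At the KKT point every block of $h$ is nonzero and points along the corresponding block of $w$. Near that point, (4) therefore normalizes every block. Since $F$ is invertible, the iteration restricts to a local diffeomorphism of $\mathcal S$.

Its derivative restricts to $J_\epsilon$ on an invariant subspace, so it has an eigenvalue outside the unit circle. By the center-stable manifold theorem [11, Theorem III.7], the points of $\mathcal S$ whose orbits remain in a small neighborhood lie in a submanifold $\mathcal Z$ of positive codimension. Every convergent run thus enters $\mathcal Z$ at some step $T$ at which all blocks are normalized.

Fix $T$ and a pattern recording which blocks are normalized at each step, with all of them normalized at step $T$. There are countably many such choices. With $\eta=1/\rho$, the pattern defines a map $\Phi(\xi^0,w^0,\eta)\in\mathcal S$. It is analytic on the open set where no zero vector is normalized.

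*Claim.* If all blocks of $w^0$ are nonzero, the Jacobian of $\Phi$ in $(\xi^0,w^0)$ has rank $\dim\mathcal S$ for all but countably many $\eta$ in the domain.

To prove this, fix an interval of $\eta$ in the domain. A real-analytic vector function on $\mathbb R$ that is not identically zero factors as $k(\eta)u(\eta)$, with $k$ and $u$ analytic and $\|u\|=1$. Indeed, at each zero one divides out its order and continues $u$ with the appropriate sign.

Apply this to each normalized vector in turn, with $k>0$ on the given interval. All iterates then extend analytically to $\eta\in\mathbb R$. The derivatives $(I-uu^T)/k$ of the normalizations extend meromorphically, and so does the Jacobian.

At $\eta=0$, the update of $w$ does not involve $\xi$, and each vector being normalized is a nonzero multiple of a block $w_e^0$. The extended Jacobian is therefore finite and block triangular there. Its diagonal blocks are the $T$-th power of $F$ and nonzero multiples of the projectors onto $(w_e^0)^\perp$. So it has rank $\dim\mathcal S$. Some minor of that order is thus a nonzero meromorphic function, which proves the claim.

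By Fubini's theorem, for almost every $\eta$, each map $\Phi(\cdot,\cdot,\eta)$ is a submersion almost everywhere. Its preimage of the null set $\mathcal Z$ is then null. Taking the union over $T$ and the patterns proves (b). ∎

## A.7 Proof of Proposition 1

Every circulation has $f^1=0$, so $\Lambda=1$. Take the data of Lemma 5, and let $e$ be the row of the target measurement. Its observer is an anchor, so $\mathbf 1_e$ is an eigenvector of $\Gamma(s)$.

Under the input $\mathbf 1_e$, the two $q$-variables of each link agree. The target copies thus form a path with $\ell=2(N-1)$ doubled edges. Each doubled edge contributes

$$
2c\begin{pmatrix}s+1/s&s-1/s\\s-1/s&s+1/s\end{pmatrix}
$$

to $sP+H^TH+cA^TA/s$. The measurement adds $\gamma(1+s)$ at vertex $0$.

Put $\chi=(1-s)/(1+s)$ and $\psi_j=\chi^j+\chi^{2\ell-j}$. Then

$$
(s+1/s)\psi_j+(s-1/s)\psi_{j\pm1}=\pm2(\chi^j-\chi^{2\ell-j}).
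$$

So $\psi$ solves the homogeneous equations at vertices $1,\dots,\ell$. The equation at vertex $0$ gives

$$
\Gamma_{ee}(s)=\gamma\Big[\gamma(1+s)+4c\,\frac{1-\chi^{2\ell}}{1+\chi^{2\ell}}\Big]^{-1}.
$$

Choose $\vartheta\in(\pi/2,\pi)$ with $4c\tan\vartheta=-\gamma$. Let $\omega=\vartheta/(4N)$ and $s=1-e^{-\mathrm i\omega}$. As $N\to\infty$, we have $\chi^{2\ell}\to e^{-2\mathrm i\vartheta}$, and so $\Gamma_{ee}(s)\to(1+\mathrm i)/2$.

Set $\rho=\operatorname{Im}\big((1-s)\Gamma_{ee}(s)\big)/\sin\omega$. Then $K_{ee}$ is real and tends to $1/2$, so $w=\mathbf 1_e$ satisfies (14) for large $N$. The resulting run rotates forever, and $\rho/N\to2/\vartheta>2/\pi$. ∎
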